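# Rigidity of unique regression medians induced by concave sign depths

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression depth judges a fit by the signs of its residuals. Its maximizer, the regression median, need not be unique. This article asks whether another depth of the same kind can remove that defect.

We fix a design with an intercept and at least two covariates, which have a positive density on an open convex set. We consider laws with this design and positive response densities. The depth may be any concave Lipschitz functional of the conditional probability of a negative residual.

Suppose that, throughout some total variation neighborhood, the median is unique (all maximizing sequences converge to it) and no open region of the design is ignored. We prove that the median is then a weighted regression quantile on that neighborhood, and that its depth is constant there. If the depth is maximal under regression symmetry, the median is a weighted least absolute deviations fit.

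The characterization fails for one covariate, and it fails if regions may be ignored. It implies that uniqueness fails on a dense set of laws for regression depth, and for overidentified sign moment estimators with bounded analytic instruments.

**Key words and phrases:** regression depth, regression median, uniqueness, regression quantile, least absolute deviations.

**Running title:** Rigidity of unique regression medians.

## 1 Introduction

The univariate median is the deepest point of a distribution, and it also minimizes the expected absolute deviation. It is unique whenever the distribution has a positive density. In the linear model
$$
y=\mathbf x^\top\beta+e,\qquad \mathbf x=(1,\mathbf z^\top)^\top\in\mathbb R^p, \tag{1}
$$
these two descriptions lead to different estimators.

The second description gives least absolute deviations (LAD) and the regression quantiles of Koenker and Bassett (1978)[9], which remain unique under positive densities. The first gives the regression depth (RD) of Rousseeuw and Hubert (1999)[14] and the depth $D_C$ of Carrizosa (1996)[2]. Zuo (2018)[19] studied these two together with projection regression depth (PRD). Depth has an additional use: the depth attained by the median measures lack of fit (Van Aelst et al. (2002)[18], Rousseeuw and Struyf (2004)[15]).

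The RD median is unique under regression symmetry and regularity conditions [15]. In general it is not, and an average of deepest fits can fail to be deepest (Mizera and Volauf (2002)[11], [18]). Zuo (2019)[20] gave explicit counterexamples and proposed uniqueness as a criterion for choosing among depth notions. Related instabilities of other regression methods were studied by Ellis (1998)[7].

*Which depths based on residual signs have a unique median?* We answer this for all concave Lipschitz sign depths, at designs with a positive density on an open convex set and $p\ge3$. Assume that uniqueness holds on one total variation neighborhood, however small, and that no region of the design is ignored there. Theorem 4.1 states that **the median is then a weighted regression quantile, and its depth is constant.** Within this class, uniqueness therefore leads back to the $L_1$ estimators and removes the information about lack of fit. No smoothness, affine invariance or additive form of the depth is assumed. The class contains RD and $D_C$. It does not contain PRD, which uses the sizes of residuals.

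Two earlier theorems are similar in spirit. Mairhuber (1956)[10] and Curtis (1959)[5] showed that uniqueness of best uniform approximation is essentially a one-dimensional phenomenon. Roberts (1979)[13] showed that implementable choice rules on an unrestricted domain with at least three outcomes maximize a weighted sum. Our proof uses neither.

In regression, the closest work is Chen et al. (2018)[4]. They proved that weighted $L_1$ fits and generalized resistant hyperplanes are group strategyproof. The former appear in our conclusion, and the latter show why ignored regions must be excluded. For estimating equations, global identification is usually verified case by case (see Dimitriadis et al. (2022)[6]).

Section 2 defines sign depths and shows that weighted regression quantiles occur as their medians. Section 3 gives examples. Section 4 proves the characterization and derives non-uniqueness from it. Section 5 contains concluding remarks.

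## 2 Sign depths and their medians

### 2.1 Definitions

Throughout, $p\ge2$ and $\Omega$ is a nonempty open convex subset of the affine space $\{x_1=1\}\subset\mathbb R^p$. The design $\nu$ is a fixed probability measure on $\Omega$ with a positive Lebesgue density. A *ball* is a nonempty open ball of that affine space contained in $\Omega$.

Write $\langle g,h\rangle=\int gh\,d\nu$ and $\ell_u(\mathbf x)=\mathbf x^\top u/|\mathbf x|$. For $u\ne0$ put
$$
H_u=\{\mathbf x:\mathbf x^\top u=0\},\qquad C_u=\{g\in L^1(\nu): g(\mathbf x)\,\mathbf x^\top u\ge0\text{ a.e.}\}.
$$

Let $\mathcal P$ be the set of laws of $(y,\mathbf x)$ with design $\nu$ whose conditional laws $P_{\mathbf x}$ have strictly positive densities. It carries the total variation distance. The *profile* of a fit $\beta$ is
$$
s_{\beta,P}(\mathbf x)=P(y\le\mathbf x^\top\beta\mid\mathbf x).
$$
It belongs to $\mathcal S=\{s\in L^1(\nu):0\le s\le1\}$ and encodes the joint law of $\mathbf x$ and the residual sign.

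**Definition 2.1** A *sign depth* is a functional $D(\beta;P)=\Phi(s_{\beta,P})$, where $\Phi:\mathcal S\to\mathbb R$ satisfies

**(S1)** $\Phi$ is concave;

**(S2)** $|\Phi(s)-\Phi(s')|\le L\|s-s'\|_1$ for some constant $L$.

We write $\Phi^*=\sup_{\mathcal S}\Phi$. The functional $\Phi$ may depend on $\nu$ in any way.

Under (S1), the depth of a fit in a mixture is at least its average depth in the components. Under (S2), changing a fraction $\varepsilon$ of the responses changes the depth by at most $L\varepsilon$. These are population counterparts of two axioms of Schnider and Soberón (2023)[16].

**Definition 2.2** A law $P$ has a *unique median* $T(P)$ if every maximizing sequence of $D(\cdot;P)$ converges to $T(P)$. A ball $A$ is a *blind spot* at such a $P$ if there is $\varepsilon>0$ with the following property. For every $Q\in\mathcal P$, replacing $P_{\mathbf x}$ by $(1-\varepsilon)P_{\mathbf x}+\varepsilon Q_{\mathbf x}$ for $\mathbf x\in A$ changes neither the median nor its depth.

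The map $D(\cdot;P)$ is continuous. If $|\beta|\to\infty$ and $\beta/|\beta|\to u$, then $s_{\beta,P}\to\mathbf 1\{\mathbf x^\top u>0\}$ in $L^1$. For a nonnegative depth that vanishes at infinity, a maximizer therefore exists, and Definition 2.2 asks only that there be exactly one.

If $P_n\to P$, then $D(\cdot;P_n)\to D(\cdot;P)$ uniformly by (S2). Hence the maximal depth is continuous in $P$, and **$T$ is continuous on the set of laws with a unique median.**

The following criterion rules out blind spots.

**Proposition 2.1** Suppose that $\Phi(s)=\min_\theta\{a_\theta+\langle g_\theta,s\rangle\}$, that the minimum is always attained, and that no $g_\theta$ vanishes a.e. on a ball. Then there are no blind spots.

**Proof:** Let $\theta$ attain the minimum at the profile of $T(P)$. Obtain $Q$ from $P$ by adding $\operatorname{sgn}g_\theta(\mathbf x)$ to $y$. Contamination by $Q$ over any ball strictly decreases $\langle g_\theta,s\rangle$, and hence the depth of the fit $T(P)$. ∎

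### 2.2 Weighted regression quantiles as medians

Let $w\ge0$ satisfy $0<\int w|\mathbf x|\,d\nu<\infty$, and let $\tau:\Omega\to(0,1)$ be measurable. Put $\rho_\tau(r)=r(\tau-\mathbf 1\{r<0\})$. The *weighted regression quantile* minimizes
$$
E_P\Big[w(\mathbf x)\big\{\rho_{\tau(\mathbf x)}(y-\mathbf x^\top\beta)-\rho_{\tau(\mathbf x)}(y)\big\}\Big]. \tag{2}
$$
The level $\tau$ may depend on $\mathbf x$. The choice $\tau\equiv1/2$ gives weighted LAD.

**Proposition 2.2** For each $P\in\mathcal P$, criterion (2) has exactly one minimizer, which is the only root of
$$
\int w\,(s_{\beta,P}-\tau)\,\mathbf x\,d\nu=0. \tag{3}
$$
If $w|\mathbf x|$ is bounded, this minimizer is the unique median of a nonnegative sign depth that vanishes at infinity. If in addition $w$ vanishes a.e. on no ball, this depth has no blind spots.

**Proof:** Put $G(s)=\int w(s-\tau)\mathbf x\,d\nu$. The gradient of (2) is $G(s_{\beta,P})$. The difference $s_{\beta+u,P}-s_{\beta,P}$ has the strict sign of $\mathbf x^\top u$, so (2) is strictly convex. Its slope in direction $u$ tends to
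$$
d(u)=u^\top G(\mathbf 1\{\mathbf x^\top u>0\})>0.
$$
This proves the first claim. For the others, take
$$
\Phi(s)=\min_{|u|=1}\{1-u^\top G(s)/d(u)\}.
$$
The function $d$ is continuous and positive on the sphere, so (S1) and (S2) hold. Also $0\le\Phi\le1$, $\Phi$ vanishes at every $\mathbf 1\{\mathbf x^\top u>0\}$, and $\Phi(s)=1$ exactly when $G(s)=0$. Proposition 2.1 gives the last claim. ∎

## 3 Examples of sign depths and regression medians

**Example 3.1 (RD, $D_C$ and weighted versions).** Let $a(\mathbf x,u)$ be bounded, continuous in $u$, and positive a.e. for each $u$. Put
$$
\Phi(s)=\min_{|u|=1}\int a(\mathbf x,u)\,\big|\mathbf 1\{\mathbf x^\top u>0\}-s\big|\,d\nu .
$$
Each integral is affine in $s\in\mathcal S$. This is therefore a nonnegative sign depth that vanishes at infinity, and Proposition 2.1 applies.

With $r=y-\mathbf x^\top\beta$, the choice $a\equiv1$ gives $\mathrm{RD}(\beta;P)=\min_{|u|=1}P(r\,\mathbf x^\top u>0)$. On $\mathcal P$ it also gives Carrizosa's depth. Indeed, shrinking $u$ toward zero shows that
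$$
D_C(\beta;P)=\inf_{u}P\big(|r|\le|r-\mathbf x^\top u|\big)=\inf_{u\ne0}P\big(r\,\mathbf x^\top u\le\tfrac12(\mathbf x^\top u)^2\big)=\mathrm{RD}(\beta;P).
$$
In particular, the formula $D_C=P(r=0)$ stated in [20] does not hold on $\mathcal P$.

**Example 3.2 (Sign moments).** Let $\psi:\Omega\to\mathbb R^m$, with $m\ge p$, be a bounded vector of linearly independent instruments. For any norm on $\mathbb R^m$, put
$$
\Phi(s)=-\Big\|\int(s-\tfrac12)\,\psi\,d\nu\Big\|.
$$
The median is the generalized method of moments functional for a linear conditional median. Proposition 2.1 applies under the condition

**(V)** no nonzero linear combination of the instruments vanishes a.e. on a ball.

Real analytic instruments satisfy (V).

**Example 3.3 (Two medians that are always unique).** In Example 3.2 take $m=p$ nonnegative instruments whose span contains a nonzero element $g_u$ of every $C_u$. Then
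$$
\langle g_u,\,s_{\beta+u,P}-s_{\beta,P}\rangle>0,\qquad\langle g_u,\,\mathbf 1\{\mathbf x^\top u>0\}-\tfrac12\rangle>0 .
$$
So the moment equation has at most one root, and none at infinity. By the ham sandwich theorem [17], some hyperplane in $(\mathbf z,y)$-space bisects the $p$ measures $\psi_i\,dP$. The second inequality shows that it is not vertical. Hence every $P\in\mathcal P$ has a unique median. Two instances are:

(a) $p=2$ and $\psi=(1,\ \pi/2+\arctan z)$;

(b) $\psi_i=\mathbf 1_{A_i}$, where $A_1,\dots,A_p$ are balls and no $H_u$ meets all of them. This is a population version of the resistant hyperplane in [4].

## 4 Uniqueness of regression medians

**Theorem 4.1** Let $p\ge3$, let $D$ be a sign depth, and let $\mathcal U\subset\mathcal P$ be nonempty and open. Suppose that every $P\in\mathcal U$ has a unique median and no blind spot. Then:

(i) $D(T(P);P)=\Phi^*$ for every $P\in\mathcal U$.

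(ii) There are $w$ and $\tau$ as in Section 2.2 such that $T(P)$ is the weighted regression quantile (2) for every $P\in\mathcal U$. The weight $w$ vanishes a.e. on no ball.

(iii) If $\Phi(1/2)=\Phi^*$, one can take $\tau\equiv1/2$.

The proof occupies Sections 4.1–4.3. First extend $\Phi$ to $L^1(\nu)$ by
$$
\Phi(h)=\sup_{s\in\mathcal S}\{\Phi(s)-L\|h-s\|_1\}.
$$
The extension is concave and $L$-Lipschitz, and its supremum is still $\Phi^*$. Its superdifferential is
$$
\partial\Phi(s)=\{g\in L^\infty:\Phi(s+h)\le\Phi(s)+\langle g,h\rangle\text{ for all }h\in L^1\}.
$$

We use two standard facts from Phelps (1993)[12].

- The set $\partial\Phi(s)$ is nonempty, convex and weak\* compact. The directional derivative is $\Phi'(s;h)=\min_{g\in\partial\Phi(s)}\langle g,h\rangle$.
- (Mazur's theorem.) A continuous concave function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set.

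### 4.1 Two consequences of uniqueness

In this subsection $p\ge2$, and we assume only that the median is unique on the open set $\mathcal U$. Define
$$
N=\{s\in\mathcal S:\ \partial\Phi(s)\cap C_u\neq\emptyset\text{ for every }u\ne0\}.
$$
The first lemma shows that the profile of a fit alone decides whether it is the median.

**Lemma 4.1** For $P\in\mathcal U$, we have $T(P)=\beta$ if and only if $s_{\beta,P}\in N$.

**Proof:** Write $s=s_{\beta,P}$. Suppose that $s\in N$. The difference $s_{\beta+u,P}-s$ lies in $C_u$, so a supergradient in $C_{-u}$ gives $D(\beta+u;P)\le D(\beta;P)$. Thus $\beta=T(P)$.

Conversely, let $\beta=T(P)$ and fix $u\ne0$. Take a bounded $h\in C_u$ that vanishes outside
$$
\{|\ell_u|\ge\eta,\ \ \eta\le s\le1-\eta\}
$$
for some $\eta>0$. Such functions are dense in $C_u$. Put $a=|h|/(1-s)$ where $\ell_u>0$, and $a=|h|/s$ where $\ell_u<0$. After scaling $h$ down, we have $a\le\varepsilon<1$, where the closed $\varepsilon$-neighborhood of $P$ lies in $\mathcal U$.

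Let $t=(y-\mathbf x^\top\beta)/\mathbf x^\top u$ and fix $\delta>0$. For $\theta\in[0,1]$, define $P_\theta$ as follows. Draw $(y,\mathbf x)$ from $P$. If $t>\delta$, then with probability $\theta a(\mathbf x)$ redraw $y$ so that $t$ is uniform on $(\delta/2,\delta)$. This is a continuous path in $\mathcal U$ starting at $P$.

A redrawn residual keeps its sign. Both before and after the change, its absolute value exceeds $\delta\eta|\mathbf x|/2$. Therefore
$$
D(\gamma;P_\theta)=D(\gamma;P)\qquad\text{for }|\gamma-\beta|\le\delta\eta/2 .
$$
So $T(P_\theta)$ either equals $\beta$ or lies outside this neighborhood of $\beta$. By continuity in $\theta$, it always equals $\beta$. In particular,
$$
\Phi(s_{\beta+\delta u,P_1})\le\Phi(s).
$$

With $s_\delta=s_{\beta+\delta u,P}$, the profile on the left is $s_\delta+a(1-s_\delta)$ where $\ell_u>0$, and $(1-a)s_\delta$ where $\ell_u<0$. It tends to $s+h$ as $\delta\downarrow0$. Hence $\Phi(s+h)\le\Phi(s)$, and the same holds for smaller multiples of $h$. By density, $\Phi'(s;h)\le0$ for all $h\in C_u$.

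Suppose that $\partial\Phi(s)$ missed the weak\* closed cone $C_{-u}\cap L^\infty$. Separation would give $h\in L^1$ with $\langle g,h\rangle\le0$ on that cone and $\min_{g\in\partial\Phi(s)}\langle g,h\rangle>0$. The first property means that $h\in C_u$, so this is a contradiction. As $u$ was arbitrary, $s\in N$. ∎

The second lemma turns uniqueness into a property of $\Phi$ on affine subspaces.

**Lemma 4.2** Let $\mathcal V\subset\mathcal U$ be nonempty and open. There are $\kappa_0>0$ and $s$, with $\kappa_0\le s\le1-\kappa_0$, such that the following hold.

(a) For each measurable $f:\Omega\to(0,1]$, the only maximizer of $b\mapsto\Phi(s+f\ell_b)$ on $\mathbb R^p$ is $b=0$.

(b) For $\|h\|_\infty<\kappa_0$, the map $b\mapsto\Phi(s+h+\ell_b)$ has exactly one maximizer $b(h)$, which is continuous in $h$ for the $L^1$ norm. The function
$$
s^h=s+h+\ell_{b(h)}
$$
is the profile of the median of some law $P^h\in\mathcal V$.

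**Proof:** Mix a law in $\mathcal V$ with a small amount of the law under which $y/|\mathbf x|$ is standard normal given $\mathbf x$. This gives $P\in\mathcal V$ whose profile $s$ at $\beta=T(P)$ is bounded away from $0$ and $1$.

Put $e=(y-\mathbf x^\top\beta)/|\mathbf x|$. Take small $\rho,\kappa>0$ with $3\kappa\le s\le1-3\kappa$. For $\|h\|_\infty<\kappa$, define $P^{f,h}$ by drawing $e$, given $\mathbf x$,

- from its law under $P$ conditioned on $e<-\rho$, with probability $s+h-\kappa f$;
- uniformly from $[-\rho,\rho]$, with probability $2\kappa f$;
- from its law under $P$ conditioned on $e>\rho$, with the remaining probability.

Its distance from $P$ is at most $3\kappa+P(|e|\le\rho)$. So all these laws lie in $\mathcal V$ when $\rho$ and $\kappa$ are small. The distance between $P^{f,h}$ and $P^{f,h'}$ is $\|h-h'\|_1$. Moreover,
$$
s_{\beta+b,\,P^{f,h}}=s+h+(\kappa/\rho)f\ell_b\qquad\text{for }|b|\le\rho .
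$$

Lemma 4.1 gives $T(P^{f,0})=\beta$. A strict local maximizer of a concave function is its only maximizer, which proves (a).

By continuity of $T$, there is $\kappa_0\le\kappa$ such that $|T(P^{1,h})-\beta|<\rho$ whenever $\|h\|_\infty<\kappa_0$. Part (b) follows with $P^h=P^{1,h}$ and $b(h)=(\kappa/\rho)(T(P^h)-\beta)$. ∎

### 4.2 Function spaces with the signs of linear functions

The next lemma is a measurable relative of the fundamental theorem of projective geometry. Collinearity-preserving maps can be highly degenerate (Carter and Vogt (1980)[3]), and Case II of the proof rules out the degenerate ones.

**Lemma 4.3** Let $p\ge3$. Let $W\subset L^1(\nu)$ be a $p$-dimensional space that contains a nonzero element of every $C_u$. Suppose that there is no ball on which all elements of $W$ vanish a.e. Then:

(a) $W=\{w(\mathbf x)\,\mathbf x^\top v:v\in\mathbb R^p\}$ for some $w\ge0$.

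(b) If a translate $g_0+W$ meets every $C_u$, then $g_0\in W$.

**Proof:** Fix a basis $\phi=(g_1,\dots,g_p)^\top$ of $W$. A measurable function is approximately continuous almost everywhere [8]. Let $X\subset\Omega$ be the set of points where $\phi$ is approximately continuous. Each side of a hyperplane has density $1/2$ at the points of that hyperplane. So, for $g=v^\top\phi\in C_u$ and **every** $\mathbf x\in X$,
$$
g(\mathbf x)\,\mathbf x^\top u\ge0,\qquad\text{and}\qquad g(\mathbf x)=0\ \text{ if }\mathbf x\in H_u. \tag{4}
$$

The set $S=\{\mathbf x\in X:\phi(\mathbf x)\ne0\}$ has positive measure in every ball. For a ball $O$, let
$$
E(O)=\operatorname{span}\phi(O\cap X)\ne\{0\}.
$$
Call $O$ *stable* if $E(O')=E(O)$ for every ball $O'\subset O$. Minimizing the dimension shows that every ball contains a stable one. To prove (a), we consider two cases.

**Case I** *Some stable ball $O$ has $E(O)=\mathbb R^p$.*

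Choose $\mathbf x_1,\dots,\mathbf x_p\in O\cap X$ with linearly independent images under $\phi$. By (4), they do not lie on one $H_u$. Let $\Delta$ be the open simplex they span. Let $\xi_1,\dots,\xi_p$ be its barycentric coordinates, which are linear in $\mathbf x$. Change the basis of $W$ so that $g_i(\mathbf x_j)=\delta_{ij}$.

Suppose that $\sum a_ig_i$ has the weak sign of $\sum u_i\xi_i$. Evaluating (4) at the vertices gives $a_iu_i\ge0$, and $a_i=0$ whenever $u_i=0$. Applied to $\xi_i$, this shows that $g_i\ge0$ on $\Delta\cap X$. By stability, $g_i>0$ on a dense subset of $\Delta$.

For $i\ne j$ and $t>0$, some nonzero $ag_i-bg_j$ with $a,b\ge0$ has the weak sign of $\xi_i-t\xi_j$. The latter takes both signs in $\Delta$, so $a,b>0$. Choose one such pair and set $m_{ij}(t)=b/a$. By (4),
$$
g_i=m_{ij}(\xi_i/\xi_j)\,g_j\qquad\text{on }\Delta\cap X. \tag{5}
$$
In particular, all $g_i$ are positive on $\Delta\cap S$.

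Each $m_{ij}$ is nondecreasing. Indeed, for $t<t'$, a point of $\Delta\cap S$ with $t<\xi_i/\xi_j<t'$ gives $m_{ij}(t)\le g_i/g_j\le m_{ij}(t')$.

For distinct $i,j,k$, equation (5) yields
$$
m_{ik}(tt')=m_{ij}(t)\,m_{jk}(t')
$$
on a dense subset of $(0,\infty)^2$. The right-continuous versions therefore satisfy this equation everywhere. It is Pexider's equation, whose positive nondecreasing solutions are constant multiples of one power $t^\gamma$ with $\gamma\ge0$ (Aczél (1966)[1]). These solutions are continuous, so they equal the $m_{ij}$ themselves. Consequently
$$
g_i=w\,c_i\,\xi_i^\gamma\qquad\text{on }\Delta\cap X,
$$
with constants $c_i>0$ and a function $w\ge0$ that is positive on $\Delta\cap S$. Stability excludes $\gamma=0$.

Some nonzero element of $W$ has the weak sign of $\xi_1-\xi_2-\xi_3$. Divide it by $w$ and use the density of $S$. This gives a nontrivial identity
$$
a_1(\xi_2+\xi_3)^\gamma+a_2\xi_2^\gamma+a_3\xi_3^\gamma=0\qquad(\xi_2,\xi_3>0).
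$$
Letting either variable tend to zero gives $a_2=a_3=-a_1$. Setting $\xi_2=\xi_3$ then gives $\gamma=1$. After another change of basis, $\phi(\mathbf x)=w(\mathbf x)\mathbf x$ on $\Delta\cap X$.

It remains to extend this formula to all of $X$. If $H_u$ meets $\Delta$, the formula forces every nonzero element of $W\cap C_u$ to be a positive multiple of $u^\top\phi$. Fix $\mathbf x\in X$. The vectors $u\perp\mathbf x$ for which $H_u$ meets $\Delta$ form a relatively open subset of $\mathbf x^\perp$, which is nonempty because $p\ge3$. By (4), all of them are orthogonal to $\phi(\mathbf x)$. Hence $\phi(\mathbf x)=w(\mathbf x)\mathbf x$, and the inequality in (4) gives $w(\mathbf x)\ge0$. This proves (a) in Case I.

**Case II** *Every stable ball has $E(O)\neq\mathbb R^p$.* We show that this cannot happen. We first prove:

$$
\text{If $O$ is stable and meets $H_u$, then some unit $v\perp E(O)$ has $v^\top\phi\in C_u$.} \tag{6}
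$$

Choose $p-1$ linearly independent points of $O\cap H_u$. By stability, we can move them arbitrarily little to points of $X$ whose images span $E(O)$. The new points lie on some $H_{u'}$ with $u'$ close to $u$. A unit $v$ with $v^\top\phi\in C_{u'}$ is orthogonal to $E(O)$ by (4). Letting $u'\to u$ and passing to a convergent subsequence proves (6).

By (4) and (6), $E(O)$ and $\phi(H_u\cap X)$ cannot together span $\mathbb R^p$ when $H_u$ meets $O$. On the other hand, $\phi(X)$ spans $\mathbb R^p$, and any $p-1$ points lie on some $H_u$. There are two consequences.

First, $\dim E(O)=1$. Otherwise, take at most $p-2$ points whose images complement $E(O)$, and pass a hyperplane through them and a point of $O$.

Second, for distinct $\mathbf a,\mathbf a'\in X$:
$$
\text{If the line $\mathbf a\mathbf a'$ meets a stable ball $O$, then $\dim\operatorname{span}\{E(O),\phi(\mathbf a),\phi(\mathbf a')\}\le2$.} \tag{7}
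$$
Otherwise, complete the span with $p-3$ further points, and pass a hyperplane through these points, $\mathbf a$ and $\mathbf a'$.

Suppose that all stable balls have the same space $E$. Their union is dense, so the conclusion of (6) extends by a limit to every $H_u$ that meets $\Omega$. A hyperplane through $p-1$ points whose images complement $E$ then contradicts (4).

So there are stable balls $O_1,O_2$ with $E(O_1)\ne E(O_2)$. Let $\Pi=E(O_1)+E(O_2)$, and let $U$ be the convex hull of $O_1\cup O_2$, which is open. Any $\mathbf a\in U\cap X$ outside the two balls lies on a line through a point of $S\cap O_1$ that meets $O_2$. Hence (7) gives $\phi(U\cap X)\subset\Pi$. Since $p\ge3$, the set
$$
Y=\{\mathbf a\in X:\phi(\mathbf a)\notin\Pi\}
$$
has positive measure. It is disjoint from $U$.

Let $\Gamma$ be the closure in $U$ of the union of the stable balls $O\subset U$ with $E(O)=E(O_1)$. Let $J$ be a homothety with positive ratio and center $\mathbf a\in Y$. We claim that $\mathbf x\in\Gamma$ and $J\mathbf x\in U$ imply $J\mathbf x\in\Gamma$.

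Every neighborhood of $J\mathbf x$ in $U$ contains $JO'$ for some stable ball $O'$ with $E(O')=E(O_1)$. The ball $JO'$ contains a stable ball $O$. Pick $\mathbf a'\in S\cap J^{-1}O$. The line $\mathbf a\mathbf a'$ meets $O$, while $E(O)\subset\Pi$ and $\phi(\mathbf a)\notin\Pi$. So (7) forces $E(O)=E(O_1)$, which proves the claim.

Given $\mathbf x\in\Gamma$, choose $\mathbf a_1,\dots,\mathbf a_{p-1}\in Y$ with the vectors $\mathbf x-\mathbf a_i$ linearly independent. Compose homotheties with these centers and ratios near one. By the inverse function theorem, the images of $\mathbf x$ fill a neighborhood of $\mathbf x$. Thus $\Gamma$ is open as well as closed in $U$, so $\Gamma=U$. But $\Gamma$ misses $O_2$. This contradiction completes the proof of (a).

*Proof of (b).* Remove a null set from $X$ and $S$ so that $g_0$ is also approximately continuous on $X$. For each $u$, choose
$$
g_u=g_0+w\,\mathbf x^\top v_u\in C_u .
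$$
Property (4) holds for these functions. In particular, $g_0=0$ on $X\setminus S$.

On $S$, put $q=g_0/w$. The functions $g_u$ and $g_{-u}$ have opposite weak signs, so $|g_u|\le|g_u-g_{-u}|$. Hence
$$
|q(\mathbf x)+\mathbf x^\top v_u|\le|\mathbf x^\top(v_u-v_{-u})|\qquad\text{for }\mathbf x\in S .
$$
The linear function on the right has the weak sign of $\mathbf x^\top u$ on the dense set $S$. It therefore vanishes on $H_u\cap\Omega$.

It follows that $q$ has a limit along $S$ at every point of $\Omega$. This limit equals $-\mathbf x^\top v_u$ on $H_u\cap\Omega$, and it agrees with $q$ on $S$. Because $p\ge3$, every segment in $\Omega$ lies in some $H_u$. The limit is thus affine on every segment, and so it is affine on $\Omega$. Hence $g_0\in W$. ∎

### 4.3 Proof of Theorem 4.1

*Proof of (i).* Suppose that the open set
$$
\mathcal V=\{P\in\mathcal U:D(T(P);P)<\Phi^*\}
$$
is nonempty. We will find a blind spot. Apply Lemma 4.2 to $\mathcal V$. Then $s^h\in N$ and $0\notin\partial\Phi(s^h)$ whenever $\|h\|_\infty<\kappa_0$. Define
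$$
M(h)=\sup_b\Phi(s+h+\ell_b),\qquad\pi(g)=\int g\,\frac{\mathbf x}{|\mathbf x|}\,d\nu .
$$
The function $M$ is concave and Lipschitz on $L^1$. Let $B$ be the set $\{\|h\|_\infty<\kappa_0\}$ in the separable Banach space $C_0(\Omega)$, which is dense in $L^1(\nu)$. By Mazur's theorem, $M|_B$ is Gâteaux differentiable on a dense $G_\delta$ set $R$.

**Step 1: for $h\in R$, the set $F=\partial\Phi(s^h)$ has dimension $p$.**

For each $u\ne0$, choose $g_u\in F\cap C_u$. Since $g_u\neq0$, we have $u^\top\pi(g_u)>0$. Therefore
$$
0\in\operatorname{int}\pi(F). \tag{8}
$$
Every $g\in F$ with $\pi(g)=0$ satisfies
$$
M(h+k)\le M(h)+\langle g,k\rangle\qquad\text{for all }k\in L^1. \tag{9}
$$
By differentiability there is exactly one such $g$. Call it $g^h$.

Suppose that $g,g'\in F$ and $\pi(g)=\pi(g')$. By (8), there are $\varepsilon>0$ and $g''\in F$ with $\pi(g'')=-\varepsilon\pi(g)$. Then both $(\varepsilon g+g'')/(1+\varepsilon)$ and $(\varepsilon g'+g'')/(1+\varepsilon)$ equal $g^h$, so $g=g'$.

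Thus $\pi$ is injective on $F$, and hence on its affine hull $g^h+W$. By (8), $\dim W=p$.

**Step 2: all elements of $F$ vanish on a common ball.**

The space $W$ contains the nonzero element $g_u-g_{-u}$ of $C_u$, and $g^h+W$ meets every $C_u$. If $W$ vanished on no ball, Lemma 4.3(b) would give $0\in g^h+W$. Injectivity of $\pi$ would then give $g^h=0$, contrary to $0\notin F$.

So $W$ vanishes on some ball $A$, and all elements of $F$ agree there. Since $g_u$ and $g_{-u}$ have opposite weak signs, their common value on $A$ is zero.

**Step 3: one such ball is a blind spot.**

The ball in Step 2 can be taken from a countable base. For each ball $A$ of the base, let
$$
R_A=\{h\in R:\text{ all elements of }\partial\Phi(s^h)\text{ vanish on }A\}.
$$
By Baire's theorem, some $R_A$ is dense in a nonempty open set $B_1\subset B$.

By (9) and continuity, $M(h+k)\le M(h)$ for all $h\in B_1$ and $k\in C_c(A)$. If also $h+k\in B_1$, the reverse inequality holds as well.

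Fix $h\in R_A\cap B_1$, and choose $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood of $h$ lies in $B_1$. Let $k\in C_c(A)$ with $|k|\le\varepsilon$. Then $\Phi(s^{h+k})=\Phi(s^h)$, and $s^{h+k}-s^h=k+\ell_b$ for some $b$. So every $g\in\partial\Phi(s^h)$ satisfies
$$
0\le\langle g,k+\ell_b\rangle=b^\top\pi(g).
$$
By (8), $b=0$. Hence
$$
\Phi(s^h+k)=\Phi(s^h).
$$

Approximation in $L^1$ extends this equality to every measurable $k$ that vanishes off $A$ and satisfies $|k|\le\varepsilon$. For such $k$, each element of $\partial\Phi(s^h)$ is also a supergradient at $s^h+k$. So $s^h+k\in N$ whenever $s^h+k\in\mathcal S$.

A sufficiently small contamination of $P^h$ over $A$ stays in $\mathcal U$ and gives the fit $T(P^h)$ a profile of this form. By Lemma 4.1, it changes neither the median nor its depth. Thus $A$ is a blind spot at $P^h$. This contradiction proves (i).

*Proof of (ii) and (iii).* The set $K=\{h\in L^1:\Phi(h)=\Phi^*\}$ is convex. Apply Lemma 4.2 with $\mathcal V=\mathcal U$. By (i), $b(h)$ is the only $b$ for which $s+h+\ell_b\in K$.

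Convexity of $K$ makes $b(h)$ affine in $h$, and $b(0)=0$. So $b(h)=-\Lambda h$ for a linear map $\Lambda:L^\infty\to\mathbb R^p$. By the $L^1$ continuity in Lemma 4.2(b), the set function $Z\mapsto\Lambda\mathbf 1_Z$ is countably additive. It vanishes on null sets. The Radon–Nikodym theorem gives
$$
\Lambda h=\int h\,\phi\,d\nu,\qquad\phi\in L^1(\nu;\mathbb R^p).
$$
Since $\Lambda\ell_u=u$, the components of $\phi$ span a $p$-dimensional space $W$.

Fix $u\ne0$. If $\Lambda(f\ell_u)=0$ for some $f$ with $0<f\le1$, then $s+\varepsilon f\ell_u\in K$ for small $\varepsilon$. This contradicts Lemma 4.2(a). Hence the convex set
$$
\{\Lambda(f\ell_u):0<f\le1\}\subset\mathbb R^p
$$
misses the origin. There is therefore $v\ne0$ with $\int f\,\ell_u\,v^\top\phi\,d\nu\ge0$ for all such $f$. This means that $v^\top\phi$ is a nonzero element of $W\cap C_u$.

If $\phi$ vanished on a ball $A$, then $s+k\in K$ for every small $k$ that vanishes off $A$. The ball $A$ would be a blind spot at $P^0$. So Lemma 4.3(a) applies and gives $W=\{w\,\mathbf x^\top v\}$. Here $w|\mathbf x|$ is integrable, and $w$ vanishes a.e. on no ball.

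For any $s'\in K\cap\mathcal S$ and small $\varepsilon>0$, the function $s+\varepsilon(s'-s)$ lies in $K$. Hence $\Lambda(s'-s)=0$, that is,
$$
\int w\,(s'-s)\,\mathbf x\,d\nu=0. \tag{10}
$$
By (i), this applies to the profile of $T(P)$ for every $P\in\mathcal U$. It gives (3) with $\tau=s$, and Proposition 2.2 yields (ii).

If $\Phi(1/2)=\Phi^*$, then (10) also holds for $s'\equiv1/2$. So $s$ may be replaced by $1/2$, which proves (iii). ∎

### 4.4 Non-uniqueness

**Corollary 4.1** Let $p\ge3$.

(a) For RD and $D_C$, the laws with more than one deepest fit are dense in $\mathcal P$.

(b) For the sign moments of Example 3.2 under (V), the laws without a unique median are dense in $\mathcal P$, unless $m=p$ and $\psi(\mathbf x)=w(\mathbf x)\,\mathbf A\mathbf x$ with $w\ge0$ and $\mathbf A$ invertible.

**Proof:** In both cases there are no blind spots. If the stated set is not dense, Theorem 4.1 applies on some open set $\mathcal U$.

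(a) Here $\Phi^*=1/2$. The equality $\Phi(s)=1/2$ means that $\int(s-\frac12)\operatorname{sgn}(\mathbf x^\top u)\,d\nu=0$ for all $u\neq0$. By the Cramér–Wold theorem, it forces $s=1/2$ (compare [15]). So every law in $\mathcal U$ has a linear conditional median. A small upward contamination over one small ball destroys this property, a contradiction.

(b) On $\mathcal U$, the profile of the median satisfies both (3) and $\int(s-\frac12)\psi\,d\nu=0$. Apply these two equations to the profiles $s^h$ and $s$ of Lemma 4.2 and subtract:
$$
\int w\,(h+\ell_{b(h)})\,\mathbf x\,d\nu=0,\qquad\int(h+\ell_{b(h)})\,\psi\,d\nu=0 .
$$
If $\int wh\,\mathbf x\,d\nu=0$, the first equation gives $b(h)=0$, and the second gives $\int h\psi\,d\nu=0$. Hence each component of $\psi$ has the form $w\,\mathbf x^\top v$. The $m\ge p$ components are linearly independent, so the claim follows. ∎

**Remarks 4.1**

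(I) The assumption $p\ge3$ cannot be dropped. Example 3.3(a) always has a unique median and has no blind spots. If that median were a weighted regression quantile on an open set, the argument for Corollary 4.1(b) would make $\arctan z$ a ratio of affine functions.

(II) The assumption about blind spots cannot be dropped. Example 3.3(b) has a unique median for every $p$. Its instruments do not span a space of the form $\{w\,\mathbf x^\top v\}$, so by the same argument its median is not a weighted regression quantile on any open set.

(III) Proposition 2.2 is a converse to Theorem 4.1 when $w|\mathbf x|$ is bounded.

## 5 Concluding remarks

**Why two covariates matter**

When $p\ge3$, any two design points lie on a hyperplane $H_u$. Sign conditions along these hyperplanes then overlap enough to force linearity, which is the content of Lemma 4.3. When $p=2$, a hyperplane meets the design in at most one point, and monotone transformations of the covariate remain available.

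**What is not covered**

The theorem concerns population medians and total variation neighborhoods. The laws at which uniqueness fails have positive densities, but we do not claim that these densities are smooth or that the medians are far apart. Concavity is used throughout, so depths that are not concave in the distribution remain open.

We make no claim about PRD. Proposition 4.3 of [20] derives its uniqueness from a strict inequality that is required for every projection direction. Reversing the direction reverses that inequality, so the hypothesis cannot hold in model (1).

**Summary and conclusion**

Consider multiple regression with a positive design density on an open convex set, and a concave Lipschitz sign depth without blind spots. Its median can be unique throughout a neighborhood only if it is a weighted regression quantile there. The maximal depth is then the same for all nearby laws, whether or not their conditional median is linear. A depth in this class can therefore have a locally unique median, or detect lack of fit through its maximal value, but it cannot do both on the same neighborhood.

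## References

[1] Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

[2] Carrizosa, E. (1996). A characterization of halfspace depth. *J. Multivariate Anal.* 58, 21–26.

[3] Carter, D. S. and Vogt, A. (1980). Collinearity-preserving functions between Desarguesian planes. *Mem. Amer. Math. Soc.* 27, no. 235.

[4] Chen, Y., Podimata, C., Procaccia, A. D. and Shah, N. (2018). Strategyproof linear regression in high dimensions. *Proc. 19th ACM Conference on Economics and Computation*. arXiv:1805.10693.

[5] Curtis, P. C. (1959). $n$-parameter families and best approximation. *Pacific J. Math.* 9, 1013–1027.

[6] Dimitriadis, T., Fissler, T. and Ziegel, J. (2022). The efficiency gap. arXiv:2010.14146.

[7] Ellis, S. P. (1998). Instability of least squares, least absolute deviation and least median of squares linear regression. *Statist. Sci.* 13, 337–350.

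[8] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*, Section 1.7. CRC Press.

[9] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

[10] Mairhuber, J. C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.* 7, 609–615.

[11] Mizera, I. and Volauf, M. (2002). Continuity of halfspace depth contours and maximum depth estimators: diagnostics of depth-related methods. *J. Multivariate Anal.* 83, 365–388.

[12] Phelps, R. R. (1993). *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Springer.

[13] Roberts, K. (1979). The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences* (J.-J. Laffont, ed.). North-Holland.

[14] Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* 94, 388–402.

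[15] Rousseeuw, P. J. and Struyf, A. (2004). Characterizing angular symmetry and regression symmetry. *J. Statist. Plann. Inference* 122, 161–173.

[16] Schnider, P. and Soberón, P. (2023). Combinatorial depth measures for hyperplane arrangements. arXiv:2302.07768.

[17] Stone, A. H. and Tukey, J. W. (1942). Generalized "sandwich" theorems. *Duke Math. J.* 9, 356–359.

[18] Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The deepest regression method. *J. Multivariate Anal.* 81, 138–166.

[19] Zuo, Y. (2018). On general notions of depth for regression. arXiv:1805.02046.

[20] Zuo, Y. (2019). Depth induced regression medians and uniqueness. arXiv:1906.10461.
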